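\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mn}{\widehat{M}_n}
\newcommand{\Ln}{\widehat{L}_n}

\title{$k$-means Clustering for Data with Arbitrary Missingness:\\ Asymptotic Normality and the Sharp Separation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to run $k$-means on incomplete data is to minimize the loss over the observed entries only. For data Missing Completely at Random (MCAR), \citet{guan2026a} proved that the estimated centers are asymptotically normal, and that under a separation condition they converge to the true centers of the complete data. Both results require centers that differ in every dimension, and the required separation grows exponentially with the dimension. We improve both. First, we prove asymptotic normality under an arbitrary missing mechanism and a second moment, with no distinctness assumption. Our curvature condition is also necessary when hyperplanes carry no mass. Second, we determine the sharp separation threshold. If $\kappa$ is the ratio of the largest to the smallest cluster probability, the true centers are recovered once their separation in every dimension, divided by the cluster radius, exceeds
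\[
\theta(\kappa)=\max\Big\{2+\sqrt{\kappa}+1/\sqrt{\kappa},\ 1+\sqrt{3(\kappa+1)/2},\ \sqrt{2\kappa}\Big\},
\]
and no smaller function of $\kappa$ suffices. For $k$ equally likely clusters in $\R^p$ with entries observed with probability $q$, this replaces $4\sqrt{k/q^p}+2$ by $4$. Finally, when $s$ dimensions are separated and the others are noise, we show that the asymptotic bias has exact order $(1-q)^s$.
\end{abstract}

\section{Introduction}

The $k$-means method partitions a dataset by placing $k$ centers so that the total squared distance from the observations to their closest centers is minimal. These distances cannot be evaluated when entries are missing. A simple remedy, known as $k$-POD \citep{chi2016,wang2019}, keeps only the observed entries in the sum. Following \citet{guan2026a}, we call it missing-data-$k$-means.

For complete data, the large-sample theory goes back to \citet{pollard1981,pollard1982}, and fast excess risk bounds under Pollard's conditions are given by \citet{levrard2013}. For MCAR data, \citet{terada2025} showed that the estimated centers converge, but to a limit that may differ from the true centers of the complete data. The strongest results that we know for this estimator are two theorems of \citet{guan2026a}, both for bounded MCAR data. The first (Theorem~3.3 and Corollary~3.1 there) gives the $\sqrt n$-rate and asymptotic normality, assuming a continuous density, a positive definite Hessian, and limiting centers that differ in every dimension. Other mechanisms are left open, and on the basis of simulations it is suggested that for data missing not at random (MNAR) the rate may survive while normality fails. The second (Theorem~3.4 there) gives convergence to the true centers under a separation condition that depends on the probability of a complete observation.

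Several other works address related questions. \citet{guanterada2025} trace the bias of the method to missing patterns that contain only noise features, and reduce it by regularization. \citet{guan2026b} proposes a penalized loss for one MNAR mechanism, and \citet{even2026} determines statistical and computational thresholds for Gaussian mixtures with MCAR entries using different estimators. For complete data, separation conditions under which clusters contained in balls are optimal for $k$-means appear in \citet{awasthi2015}, \citet{iguchi2017} and \citet{klopotek2017}. For two clusters of unequal sizes, see \citet{derosa2024} and \citet{licao2026}, where a square-root dependence on the imbalance is already present.

Two difficulties are specific to missing data. Distinct centers can coincide on the observed dimensions, and then the loss need not be differentiable. We show that at a minimizer such ties are harmless, whatever the mechanism. Also, complete observations are exponentially rare in high dimension, so a recovery argument should not rely on them. We instead bound the loss dimension by dimension, with a dual certificate that turns out to be optimal. Our contributions are as follows.
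\begin{itemize}
\item For every missing mechanism, we give conditions for the $\sqrt n$-rate and for asymptotic normality, and prove that they are necessary when hyperplanes carry no mass (Theorem~\ref{thm:clt}). For continuous observed densities the two properties are equivalent (Corollary~\ref{cor:dens}). For a mechanism with a jump they need not be (Example~\ref{ex:jump}).
\item We prove exact recovery of the labels under every mechanism, with a separation threshold $\theta$ that depends only on the imbalance of the observed clusters, and a sample size logarithmic in $p$ (Theorem~\ref{thm:recovery}). Under MCAR this gives convergence to the true centers, and $\theta(\kappa)$ is sharp for every $\kappa$ (Theorem~\ref{thm:sharp}).
\item In the presence of noise dimensions, we give upper and lower bounds of the same order for the asymptotic bias (Theorem~\ref{thm:noise}).
\end{itemize}

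\section{Notations and preliminaries}

\subsection{Notations}

Let $(X,R),(X_1,R_1),(X_2,R_2),\dots$ be independent and identically distributed in $\R^p\times\{0,1\}^p$. The coordinates of $X$ and $R$ are written $X^j$ and $R^j$, and $R^j=1$ means that $X^j$ is observed. The joint law of $(X,R)$ is arbitrary unless stated otherwise. MCAR means that $R$ is independent of $X$. We put $\G_ng=n^{-1/2}\sum_{i=1}^n\{g(X_i,R_i)-\E g(X,R)\}$.

We write $[k]=\{1,\dots,k\}$, $u_+=\max(u,0)$, $\circ$ for the entrywise product, and $e_j$ for the $j$-th unit vector. For $r\in\{0,1\}^p$, $|r|$ is the number of ones in $r$, and $x_r\in\R^{|r|}$ is the corresponding subvector of $x$. Matrices in $\R^{p\times k}$ are identified with vectors in $\R^{pk}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

\subsection{The $k$-means clustering for missing data}

Fix $k\ge2$. For $M=(\mu_1,\dots,\mu_k)\in\R^{p\times k}$, where $\mu_l$ has coordinates $\mu_{lj}$, define
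\[
\phi(x,r,M)=\min_{l\in[k]}\|r\circ(x-\mu_l)\|^2,\qquad
\Ln(M)=\frac1n\sum_{i=1}^n\phi(X_i,R_i,M),\qquad L(M)=\E\phi(X,R,M).
\]
A label attaining the minimum is called \emph{nearest}, and $\ell(x,r,M)$ is the smallest nearest label. The \emph{estimated cluster centers} $\Mn$ are any measurable global minimizer of $\Ln$ over $\R^{p\times k}$. A minimizer exists because the sample has finitely many partitions. We compare center matrices by
\[
D(M,V)=\min_\sigma\max_{l\in[k]}\|\mu_{\sigma(l)}-v_l\|,
\]
where $\sigma$ ranges over the permutations of $[k]$.

\begin{assumption}\label{as:moment}
$\E\|R\circ X\|^2<\infty$.
\end{assumption}
\begin{assumption}\label{as:unique}
The minimizer $M^*$ of $L$ is unique up to permutation of its columns.
\end{assumption}

Under Assumption~\ref{as:unique}, the columns of $\Mn$ are ordered so as to minimize $\|\Mn-M^*\|$. \citet{guan2026a} confines the data and the centers to a compact set. When that set is a box, the constraint on the centers is inactive, since clipping their coordinates cannot increase the loss.

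\section{Main results}

\subsection{Consistency}\label{sec:cons}

We begin by removing compactness from the consistency theorem. We allow several minimizers, which will be needed for noise dimensions.

\begin{theorem}\label{thm:cons}
Under Assumption~\ref{as:moment}, the set $\mathcal M^*$ of minimizers of $L$ is nonempty. If it is bounded, then $\operatorname{dist}(\Mn,\mathcal M^*)\to0$ almost surely. In particular, $\Mn\to M^*$ almost surely under Assumptions~\ref{as:moment}--\ref{as:unique}.
\end{theorem}

\subsection{Convergence rate and asymptotic normality}\label{sec:clt}

Our next goal is to determine when $\sqrt n(\Mn-M^*)$ is tight and when it is asymptotically normal. Let $\Delta(x,r,M)\in\R^{p\times k}$ have columns
\[
\Delta_l(x,r,M)=-2\cdot\mathbf 1\{\ell(x,r,M)=l\}\; r\circ(x-\mu_l).
\]
Write $\ell^*=\ell(X,R,M^*)$ and $\Delta^*=\Delta(X,R,M^*)$, and set
\[
\cE(H)=L(M^*+H)-L(M^*),\qquad \xi_n=-\G_n\Delta(\cdot,\cdot,M^*),\qquad \Xi=\E[\Delta^*\Delta^{*T}].
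\]
The following assumption is used only for the converse statements. It holds under every mechanism if the law of $X$ gives no mass to hyperplanes.

\begin{assumption}\label{as:hyper}
$\Pr(R=r,\ X_r\in\Pi)=0$ for every $r\ne0$ and every affine hyperplane $\Pi\subset\R^{|r|}$.
\end{assumption}

The first lemma replaces the assumption that the centers differ in every dimension. It extends the fact that the Voronoi boundaries of an optimal quantizer are null sets \citep[Theorem~4.2]{graf2000}.

\begin{lemma}\label{lem:ties}
Suppose that Assumption~\ref{as:moment} holds.
\begin{itemize}
\item[(a)] If $M$ is a local minimizer of $L$, then $\E\Delta(X,R,M)=0$, and almost surely either the nearest label is unique or $\phi(X,R,M)=0$.
\item[(b)] Under Assumption~\ref{as:unique}, $\pi^*_{lj}:=\Pr(\ell^*=l,R^j=1)>0$ and $\mu^*_{lj}=\E[X^j\mid \ell^*=l,R^j=1]$ for all $l,j$. Moreover, $0\le\cE(H)\le\|H\|^2$, and $\|H\|^2-\cE(H)$ is convex.
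\item[(c)] Under Assumptions~\ref{as:unique}--\ref{as:hyper}, $\Xi$ is positive definite.
\end{itemize}
\end{lemma}

With this lemma, the empirical process method of \citet{pollard1982} applies without any regularity of the law of $(X,R)$.

\begin{lemma}\label{lem:expansion}
Under Assumptions~\ref{as:moment}--\ref{as:unique}, every random sequence $H_n=o_P(1)$ satisfies
\[
\Ln(M^*+H_n)-\Ln(M^*)=\cE(H_n)-n^{-1/2}\langle\xi_n,H_n\rangle+n^{-1/2}\|H_n\|\,o_P(1).
\]
\end{lemma}

The behavior of $\Mn$ is therefore governed by the growth of $\cE$ at zero. Consider the two conditions
\begin{gather}
\liminf_{H\to0}\ \cE(H)/\|H\|^2>0,\tag{G}\label{eq:G}\\
\cE(H)=\tfrac12\langle H,\Gamma H\rangle+o(\|H\|^2)\quad\text{for a symmetric positive definite matrix }\Gamma.\tag{Q}\label{eq:Q}
\end{gather}

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as:moment}--\ref{as:unique} and any missing mechanism, $L(\Mn)-L(M^*)=o_P(n^{-1/2})$. Moreover:
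\begin{itemize}
\item[(a)] If \eqref{eq:G} holds, then $\|\Mn-M^*\|=O_P(n^{-1/2})$ and $L(\Mn)-L(M^*)=O_P(n^{-1})$.
\item[(b)] If \eqref{eq:Q} holds, then $\sqrt n(\Mn-M^*)=\Gamma^{-1}\xi_n+o_P(1)\xrightarrow{d}\mathcal N(0,\Gamma^{-1}\Xi\Gamma^{-1})$.
\item[(c)] Suppose also Assumption~\ref{as:hyper}. If $\sqrt n(\Mn-M^*)$ is tight, then \eqref{eq:G} holds. If it converges in law to any normal distribution, then \eqref{eq:Q} holds.
\end{itemize}
\end{theorem}

We now compute $\Gamma$. For $r\ne0$, let $\mathcal C^r_l\subset\R^{|r|}$ be the closed cell of observed values for which $l$ is a nearest label under $M^*$, and let $d^r_{lt}=\|r\circ(\mu^*_l-\mu^*_t)\|$. Let $\mathcal A_r$ be the set of labels $l$ with $d^r_{lt}>0$ for all $t\neq l$. When $d^r_{lt}>0$, the \emph{face} $\mathcal F^r_{lt}=\mathcal C^r_l\cap\mathcal C^r_t$ lies in a hyperplane. We equip it with surface measure $\mathcal H$, which is counting measure if $|r|=1$.

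\begin{assumption}\label{as:dens}
For each $r\ne0$, the measure $\Pr(R=r,\,X_r\in\cdot\,)$ has a Lebesgue density $g_r$ that is continuous at $\mathcal H$-almost every point of every face. Moreover, $g_r(y)\le G_r(\|y\|)$ for a nonincreasing $G_r:[0,\infty)\to[0,\infty)$ with $\int_0^\infty u^{|r|}G_r(u)\,du<\infty$.
\end{assumption}

\begin{lemma}\label{lem:hessian}
Under Assumptions~\ref{as:moment}, \ref{as:unique} and \ref{as:dens}, $\cE(H)=\frac12\langle H,\Gamma H\rangle+o(\|H\|^2)$, where the symmetric matrix $\Gamma$ is defined, for $H=(h_1,\dots,h_k)$, by
\begin{equation}\label{eq:Gamma}
\tfrac12\langle H,\Gamma H\rangle=\sum_{l,j}\pi^*_{lj}h_{lj}^2-\sum_{r\ne0}\ \sum_{\substack{l,t\in\mathcal A_r\\ l<t}}\frac1{d^r_{lt}}\int_{\mathcal F^r_{lt}}b^r_{lt}(y)^2g_r(y)\,\mathcal H(dy),
\end{equation}
with $b^r_{lt}(y)=\langle (h_t)_r,y-(\mu^*_t)_r\rangle-\langle (h_l)_r,y-(\mu^*_l)_r\rangle$.
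\end{lemma}

For complete data, \eqref{eq:Gamma} is the matrix of \citet{pollard1982}. Labels that coincide on a pattern simply drop out of the boundary sum for that pattern. Note that the integrals are over faces, rather than over entire bisecting hyperplanes as written in \citet[Lemma~3.5]{guan2026a}. Since Assumption~\ref{as:dens} implies Assumption~\ref{as:hyper}, Theorem~\ref{thm:clt} and Lemma~\ref{lem:hessian} give the following.

\begin{corollary}\label{cor:dens}
Under Assumptions~\ref{as:moment}, \ref{as:unique} and \ref{as:dens} and any missing mechanism, the following are equivalent: (i) the matrix $\Gamma$ in \eqref{eq:Gamma} is positive definite; (ii) $\|\Mn-M^*\|=O_P(n^{-1/2})$; (iii) $\sqrt n(\Mn-M^*)$ is asymptotically normal. The limit is then $\mathcal N(0,\Gamma^{-1}\Xi\Gamma^{-1})$.
\end{corollary}

MCAR data with a continuous, compactly supported density satisfy Assumption~\ref{as:dens}. Thus the MCAR, compactness and distinctness hypotheses of \citet[Corollary~3.1]{guan2026a} can all be removed, while its Hessian hypothesis is necessary.

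\subsection{When do the estimated centers converge to the true cluster centers?}\label{sec:truth}

Our last goal is to identify the limit of $\Mn$ when the data consist of separated clusters. For $\kappa\ge1$ let
\[
\theta(\kappa)=\max\Big\{2+\sqrt{\kappa}+\frac1{\sqrt{\kappa}},\ \ 1+\sqrt{\tfrac32(\kappa+1)},\ \ \sqrt{2\kappa}\Big\}.
\]
Checking each term shows that $\theta$ is increasing and that
\begin{equation}\label{eq:theta}
4=\theta(1)\le\theta(\kappa)\le2+2\sqrt\kappa,\qquad \theta(c\kappa)\le\sqrt c\,\theta(\kappa)\quad(c\ge1).
\end{equation}
The key step is an inequality for complete data. Its proof uses a facility-location dual certificate of the type used by \citet{nellore2015} and \citet{awasthi2015}. The new part is the exact worst-case evaluation of that certificate.

\begin{lemma}\label{lem:cert}
Let $P_1,\dots,P_k$ be probability measures on $\R^m$ with means $N=(\nu_1,\dots,\nu_k)$, where $P_l$ is supported in the closed ball of radius $\beta>0$ about $\nu_l$. Let $w>0$ and $w_1,\dots,w_k\in[w,\kappa w]$, and put
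\[
K(C)=\sum_{l=1}^k w_l\int\min_{t\in[k]}\|x-c_t\|^2\,dP_l(x),\qquad C=(c_1,\dots,c_k).
\]
Suppose that in some one coordinate the means are pairwise at least $(1+\eta)\theta(\kappa)\beta$ apart, where $\eta\in(0,1]$. Then for every $C$,
\[
K(C)-K(N)\ge w\min\{D(C,N)^2,\ \eta\beta^2/2\}.
\]
\end{lemma}

We first apply the lemma under an arbitrary mechanism. Let each observation carry an unobserved label $Z\in[k]$, with the triples $(X_i,R_i,Z_i)$ independent and identically distributed. Define
\[
\pi_{lj}=\Pr(Z=l,R^j=1),\quad \nu_{lj}=\E[X^j\mid Z=l,R^j=1],\quad
\rho_j=\min_{l\ne t}|\nu_{lj}-\nu_{tj}|,\quad \kappa_j=\frac{\max_l\pi_{lj}}{\min_l\pi_{lj}}.
\]
Let $N\in\R^{p\times k}$ collect the $\nu_{lj}$. Let $\widehat N_n$ collect the corresponding sample means, computed with the labels known.

\begin{assumption}\label{as:labels}
There are constants $\gamma,\beta_1,\dots,\beta_p>0$ such that, for all $l$ and $j$, $\pi_{lj}\ge\gamma$ and $|X^j-\nu_{lj}|\le\beta_j$ almost surely on $\{Z=l,R^j=1\}$. Moreover, for each $l$, the graph on $[p]$ that joins $j$ and $j'$ when $\Pr(Z=l,R^j=R^{j'}=1)\ge\gamma$ is connected.
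\end{assumption}

Some connectivity is needed. If the dimensions split into two groups that are never observed together, the labels can be permuted within one group without changing the loss.

\begin{theorem}\label{thm:recovery}
Under Assumption~\ref{as:labels}, suppose that $\rho_j\ge(1+\eta)\theta(\kappa_j)\beta_j$ for all $j$, where $\eta\in(0,1]$. Then $N$ is the unique minimizer of $L$ up to permutation. For every $n$, with probability at least
\[
1-5kp\exp(-\eta^2\gamma n/48),
\]
we have $\Mn=\widehat N_n$ after a permutation of columns, and $Z_i$ is the unique nearest label of every observation with $R_i\ne0$. Consequently $D(\Mn,N)\to0$ almost surely.
\end{theorem}

We turn to the setting of \citet[Section~3.3]{guan2026a}. The \emph{true cluster centers} $M^{**}$ minimize $L^{**}(M)=\E\min_l\|X-\mu_l\|^2$. From now on $Z$ is the smallest label of a true center closest to $X$, and
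\[
\pi_l=\Pr(Z=l),\qquad\pi_{\min}=\min_l\pi_l,\qquad\kappa=\max_l\pi_l/\pi_{\min},\qquad\rho^{**}=\min_j\min_{l\ne t}|\mu^{**}_{lj}-\mu^{**}_{tj}|.
\]

\begin{assumption}\label{as:mcar}
The mechanism is MCAR, $\pi_{\min}>0$, and $\|X-\mu^{**}_Z\|\le\beta^{**}$ almost surely for a constant $\beta^{**}>0$.
\end{assumption}

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:mcar}, suppose that every $\Pr(R^j=1)$ is positive and that the graph joining $j$ and $j'$ when $\Pr(R^j=R^{j'}=1)>0$ is connected. If $\rho^{**}/\beta^{**}>\theta(\kappa)$, then $D(\Mn,M^{**})\to0$ almost surely.
\item[(b)] Let $\kappa\ge1$, $p\ge2$ and $\rho_0<\theta(\kappa)$. There exist $k$, $q\in(0,1)$ and a law satisfying Assumption~\ref{as:mcar}, with imbalance $\kappa$ and $\rho^{**}/\beta^{**}>\rho_0$, such that $\liminf_nD(\Mn,M^{**})>0$ almost surely. In this law $X$ has a smooth density, $M^{**}$ is unique up to permutation, and the entries are observed independently with probability $q$.
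\end{itemize}
\end{theorem}

The hypothesis of \citet[Theorem~3.4]{guan2026a} forces
\[
\rho^{**}/\beta^{**}\ \ge\ 2+4\big\{\pi_{\min}\Pr(R=(1,\dots,1))\big\}^{-1/2}\ \ge\ 2+4\sqrt\kappa .
\]
By \eqref{eq:theta}, the threshold in (a) is strictly smaller for all values of the parameters. Part (a) also applies when no observation is ever complete.

Finally, we allow dimensions in which the true centers are not separated. Fix $\eta\in(0,1]$, and let $S\subset[p]$ be a nonempty set of dimensions, in each of which the true centers are pairwise at least $(1+\eta)\theta(\kappa)\beta^{**}$ apart. Define
\[
\varepsilon_S=\Pr(R\ne0,\ R^j=0\text{ for all }j\in S),\qquad \gamma_S=\max_{i\in S}\min_{j\in[p]}\Pr(R^i=R^j=1).
\]

\begin{theorem}\label{thm:noise}
Under Assumption~\ref{as:mcar}, suppose that $\varepsilon_S<\eta\pi_{\min}\gamma_S/2$. Then almost surely
\[
\limsup_nD(\Mn,M^{**})\le\frac{2\beta^{**}\varepsilon_S}{\pi_{\min}\gamma_S}.
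\]
Suppose in addition that the entries are observed independently with probability $q$, that $|S|=s<p$, and that all true centers agree outside $S$. Put $m_0=\max_{j\notin S}\E|X^j-\mu^{**}_{1j}|$. Then almost surely
\[
\frac{q\,m_0^2}{2\beta^{**}}\,(1-q)^s\le\liminf_nD(\Mn,M^{**})\le\limsup_nD(\Mn,M^{**})\le\frac{2\beta^{**}}{\pi_{\min}q^2}\,(1-q)^s .
\]
\end{theorem}

In particular, if $\gamma_S>0$ and every nonempty pattern that occurs contains a separated dimension, the true centers are recovered exactly, even when they coincide in all other dimensions. Under independent missingness, noise dimensions do cause a bias, as observed numerically by \citet{guanterada2025} and \citet{guan2026a}. That bias is exponentially small in $s$, and the number of noise dimensions affects the upper bound only through $\beta^{**}$.

\section{Examples}

\subsection{Asymptotic behavior of estimated cluster centers}

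\begin{example}[Distinctness is often automatic]
Under Assumptions~\ref{as:moment}--\ref{as:unique} and MCAR, suppose that $\Pr(R=e_j)>0$ and that the support of $X^j$ is a nondegenerate interval $I$. Let $M$ have $\mu_{lj}=\mu_{tj}\in I$ for some $l\ne t$. With positive probability, $R=e_j$ and $X^j$ lies in a small punctured neighborhood of this value, where both labels are nearest and $\phi>0$. By Lemma~\ref{lem:ties}(a), $M$ is not a local minimizer. Since every $\mu^*_{lj}$ lies in $I$ by Lemma~\ref{lem:ties}(b), the limiting centers differ in dimension $j$, whether or not the true centers do.
\end{example}

\begin{example}[Continuous mechanisms]
Under Assumption~\ref{as:unique}, let $X$ have a density that is supported on a compact box and continuous there, and let each $\Pr(R=r\mid X=x)$ be continuous in $x$. Then $g_r$ is bounded, compactly supported, and continuous off the boundary of the projected box. The centers lie in the box by Lemma~\ref{lem:ties}(b), so each bisector meets that boundary in an $\mathcal H$-null set. Hence Assumption~\ref{as:dens} holds. This covers the MNAR simulation design of \citet{guan2026a}, in which an entry $x$ is missing with probability $\exp(-\lambda x^2)$. Provided the minimizer is unique, the $\sqrt n$-rate cannot hold in that design without asymptotic normality.
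\end{example}

\begin{example}[The $\sqrt n$-rate without normality]\label{ex:jump}
Let $p=1$, $k=2$, and let $X$ be uniform on $[-1,1]$. Negative values are always observed, and positive values are observed with probability $1/2$. A minimizer splits $[-1,1]$ at an interior point $c$, and the observed means $\mu_1,\mu_2$ of the two parts satisfy $\mu_1+\mu_2=2c$. Direct integration gives
\[
\mu_1+\mu_2-2c=-\frac{c(5+2c)}{2(2+c)}\quad(c\ge0),\qquad
\mu_1+\mu_2-2c=\frac{|c|(1+4|c|)}{2(1+2|c|)}\quad(c\le0).
\]
So $M^*=(-1/2,1/2)$ is unique. For small $H$, with $u=(h_1+h_2)/2$,
\[
\cE(H)=\tfrac12h_1^2+\tfrac14h_2^2-(1+h_2-h_1)\big\{\tfrac14u_+^2+\tfrac12(-u)_+^2\big\}.
\]
Since $u^2\le\frac32(\frac12h_1^2+\frac14h_2^2)$, condition \eqref{eq:G} holds. The second-order term equals $1/2$ at $(1,1)$ and $1/4$ at $(-1,-1)$, so \eqref{eq:Q} fails. By Theorem~\ref{thm:clt}, $\sqrt n(\Mn-M^*)$ is tight but not asymptotically normal.
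\end{example}

\subsection{Convergence to true cluster centers}

\begin{example}
Take equally likely clusters and entries observed independently with probability $q=1/2$. The threshold $4\sqrt{k/q^p}+2$ of \citet[Example~3.1]{guan2026a} is about $13.3$ for $k=p=2$, and equals $8194$ for $k=4$, $p=20$. Ours is $4$ in both cases. Theorem~\ref{thm:recovery} applies with $\gamma=q^2/k$, so a sample size of order $k\log(kp)/(\eta q)^2$ suffices for exact recovery of the labels. For unequal clusters each of the three terms of $\theta$ is needed: $\theta(4)=9/2$ is given by the first, $\theta(25)=1+\sqrt{39}$ by the second, and $\theta(50)=10$ by the third.
\end{example}

\section{Conclusions}

The rate and the asymptotic normality of missing-data-$k$-means are determined by the curvature of the population loss at its minimizer, under any missing mechanism. Recovery of the true centers under MCAR needs no separation growing with the dimension, the number of clusters or the missing probability. The exact threshold depends only on the imbalance of the clusters.

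Some limitations remain. All results concern global minimizers, and the limit theorems assume a unique population minimizer. The recovery results assume bounded clusters. The threshold $\theta(\kappa)$ is sharp as a bound valid for all $k$ and $q$, and a smaller separation may suffice for particular values of these parameters.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

Besides standard limit theorems and the Chernoff and Hoeffding inequalities, we use three known facts.
\begin{itemize}
\item[(F1)] Suppose that every member of a pointwise measurable class $\mathcal G$ is the minimum of $k$ functions from a fixed vector space of dimension at most $m$. Then $\mathcal G$ is a VC-subgraph class, and $\E\sup_{g\in\mathcal G}|\G_ng|\le C(k,m)(\E G^2)^{1/2}$ for every $n$ and every measurable envelope $G$ \citep[Lemmas~2.6.15, 2.6.18 and Theorems~2.6.7, 2.14.1]{vdvw1996}.
\item[(F2)] A pointwise bounded sequence of finite convex functions on $\R^m$ has a locally uniformly convergent subsequence. If the sequence converges pointwise, it converges locally uniformly \citep[Theorems~10.8, 10.9]{rock1970}.
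\item[(F3)] If the gradients of two convex functions push an absolutely continuous probability measure $P$ forward to the same law, then they agree $P$-almost everywhere \citep{mccann1995}.
\end{itemize}

\subsection{Proofs of Section~\ref{sec:cons}}

\subsubsection{Proof of Theorem~\ref{thm:cons}}
\begin{proof}
We use the compactification argument of \citet{wald1949}. On the compact space $\Theta=[-\infty,\infty]^{p\times k}$, the function $\phi(x,r,M)=\min_l\sum_{j:r_j=1}(x_j-\mu_{lj})^2$ is continuous in $M$, with values in $[0,\infty]$. By Fatou's lemma $L$ is lower semicontinuous, so it attains its minimum $L_{\min}\le L(0)<\infty$ on $\Theta$. Replacing the infinite entries of a matrix by arbitrary real numbers does not increase $\phi$. Hence $\mathcal M^*$ is nonempty, and if it is bounded, no minimizer over $\Theta$ has an infinite entry.

In that case let $U$ be the open $\epsilon$-neighborhood of $\mathcal M^*$ in $\R^{p\times k}$. Each $M\in\Theta\setminus U$ has $L(M)>L_{\min}$. By monotone convergence it has an open neighborhood $V$ with $\E\inf_{M'\in V}\phi(X,R,M')>L_{\min}$. Finitely many such neighborhoods cover $\Theta\setminus U$. By the strong law of large numbers, almost surely $\liminf_n\inf_{\Theta\setminus U}\Ln>L_{\min}$, while $\Ln\to L_{\min}$ at a fixed point of $\mathcal M^*$. Thus $\Mn\in U$ eventually.
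\end{proof}

\subsection{Proofs of Section~\ref{sec:clt}}

\subsubsection{Proof of Lemma~\ref{lem:ties}}
\begin{proof}
(a) Let $s(x,r)$ be any measurable choice of a nearest label under $M$, and define $\Delta^s$ as $\Delta$ with $s$ in place of $\ell$. Keeping the label $s$ while moving the centers gives
\begin{equation}\label{eq:major}
\phi(x,r,M+H)\le\phi(x,r,M)+\langle\Delta^s(x,r),H\rangle+\|H\|^2.
\end{equation}
Take expectations and let $H\to0$. Local minimality gives $\E\Delta^s=0$ for every choice $s$.

Let $s$ and $s'$ be the smallest and the largest nearest label. For a measurable set $A$, the choice equal to $s$ on $A$ and to $s'$ elsewhere is also admissible. Hence $\E[\mathbf 1_A(\Delta^s-\Delta^{s'})]=0$ for all $A$, and $\Delta^s=\Delta^{s'}$ almost surely. Where $s\ne s'$, comparing column $s$ gives $R\circ(X-\mu_s)=0$, that is, $\phi=0$.

(b) If $\pi^*_{lj}=0$, then changing $\mu^*_{lj}$ while keeping the label $\ell^*$ almost surely leaves the loss unchanged. This produces infinitely many minimizers, contrary to Assumption~\ref{as:unique}. The formula for $\mu^*_{lj}$ is the equation $\E\Delta^*=0$, and \eqref{eq:major} gives $\cE(H)\le\|H\|^2$. Each function $H\mapsto\|H\|^2-\|r\circ(x-\mu^*_l-h_l)\|^2$ is convex. Taking the maximum over $l$ and then the expectation preserves convexity.

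(c) Suppose that $\langle\Delta^*,V\rangle=0$ almost surely and that some $v_{lj}\ne0$. For each $r$ with $r_j=1$, on the event $\{\ell^*=l,R=r\}$ the vector $X_r$ lies almost surely in the hyperplane $\{y:\langle(v_l)_r,y-(\mu^*_l)_r\rangle=0\}$. Assumption~\ref{as:hyper} gives $\pi^*_{lj}=0$, contradicting (b).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:expansion}}
\begin{proof}
For $0<\|H\|\le1$ and $0<\delta\le1$ define
\[
T_H=\frac{\phi(\cdot,\cdot,M^*+H)-\phi(\cdot,\cdot,M^*)-\langle\Delta(\cdot,\cdot,M^*),H\rangle}{\|H\|},\qquad G_\delta=\sup_{0<\|H\|\le\delta}|T_H|.
\]
Expanding the squares gives $G_\delta\le4\|r\circ x\|+4\|M^*\|+1$, which is square integrable. Where the nearest label is unique, it remains nearest for small $H$, so $|T_H|\le\|H\|$ for small $H$. Where $\phi(x,r,M^*)=0$, we have $\Delta=0$ and $0\le T_H\le\|H\|$. By Lemma~\ref{lem:ties}(a) and dominated convergence, $\E G_\delta^2\to0$ as $\delta\to0$.

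Each $T_H$ is the minimum of $k$ elements of the space spanned by $r_j$, $r_jx_j$, $r_jx_j^2$ $(j\in[p])$, by $\phi(\cdot,\cdot,M^*)$, and by the entries of $\Delta(\cdot,\cdot,M^*)$. Continuity in $H$ makes the class pointwise measurable. By (F1),
\[
\sup_n\E\sup_{0<\|H\|\le\delta}|\G_nT_H|\to0\qquad(\delta\to0).
\]
Thus $\G_nT_{H_n}=o_P(1)$, where $T_0=0$. The remainder in the lemma is exactly $n^{-1/2}\|H_n\|\G_nT_{H_n}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
Put $\widehat H_n=\Mn-M^*$, $a_n=\sqrt n\widehat H_n$, $F_n(a)=n\cE(a/\sqrt n)$, and
\[
Q_n(a)=n\{\Ln(M^*+a/\sqrt n)-\Ln(M^*)\}.
\]
Then $a_n$ minimizes $Q_n$, $\widehat H_n=o_P(1)$ by Theorem~\ref{thm:cons}, and $\xi_n\xrightarrow{d}\mathcal N(0,\Xi)$. Lemma~\ref{lem:expansion} says that
\begin{equation}\label{eq:local}
Q_n(b_n)=F_n(b_n)-\langle\xi_n,b_n\rangle+\|b_n\|\,o_P(1)\qquad\text{whenever }b_n=o_P(\sqrt n).
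\end{equation}
From $Q_n(a_n)\le0$ we obtain $\cE(\widehat H_n)\le n^{-1/2}\|\widehat H_n\|\,O_P(1)$. This proves the first assertion.

(a) Under \eqref{eq:G} there is $c>0$ such that $c\|\widehat H_n\|^2\le\cE(\widehat H_n)$ with probability tending to one. Both rates follow from the preceding bound.

(b) By (a), $a_n$ is tight, and so is $b_n=\Gamma^{-1}\xi_n$. Then \eqref{eq:Q} and \eqref{eq:local} give
\[
0\ge Q_n(a_n)-Q_n(b_n)=\tfrac12\langle a_n-b_n,\Gamma(a_n-b_n)\rangle+o_P(1).
\]
Hence $a_n-b_n=o_P(1)$.

(c) Here $\Xi$ is positive definite by Lemma~\ref{lem:ties}(c). Suppose that $a_n$ is tight and that \eqref{eq:G} fails. Choose $H_m\to0$ with $\epsilon_m=\cE(H_m)/\|H_m\|^2\to0$ and $H_m/\|H_m\|\to v$. Choose $t_m\to\infty$ with $\epsilon_mt_m\to0$, and set $n_m=\lceil t_m^2/\|H_m\|^2\rceil$ and $u_m=\sqrt{n_m}H_m$, so that $\|u_m\|/t_m\to1$. We may assume that $n_m$ increases. By \eqref{eq:local},
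\[
\frac{Q_{n_m}(u_m)}{\|u_m\|}=\epsilon_m\|u_m\|-\langle\xi_{n_m},v\rangle+o_P(1)\xrightarrow{d}\mathcal N(0,\langle v,\Xi v\rangle).
\]
On the other hand, $Q_{n_m}(u_m)\ge Q_{n_m}(a_{n_m})$, and the latter is $O_P(1)$ by \eqref{eq:local} and tightness. So the negative part of the displayed ratio tends to zero in probability. This contradicts $\langle v,\Xi v\rangle>0$, and \eqref{eq:G} follows.

Now suppose that $a_n\xrightarrow{d}\mathcal N(\bar a,\Sigma)$, possibly degenerate. Then \eqref{eq:G} holds. By Lemma~\ref{lem:ties}(b), $\|a\|^2-F_n(a)$ is convex and lies between $0$ and $\|a\|^2$. By (F2), every subsequence has a further subsequence along which $F_n\to F$ locally uniformly and $(\xi_n,a_n)\xrightarrow{d}(\xi,a_\infty)$. The function $F$ is continuous, and $c\|a\|^2\le F(a)\le\|a\|^2$ for some $c>0$. Pass to the limit in $Q_n(a_n)\le Q_n(b)$, using \eqref{eq:local}, for $b$ in a countable dense set. It follows that almost surely $a_\infty$ minimizes $F-\langle\xi,\cdot\rangle$.

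The conjugate $F^*(y)=\sup_b\{\langle y,b\rangle-F(b)\}$ is finite and convex, and every maximizer $b$ is a subgradient of $F^*$ at $y$. Since $\xi$ has a density, $a_\infty=\nabla F^*(\xi)$ almost surely. Let
\[
A=\Xi^{-1/2}(\Xi^{1/2}\Sigma\,\Xi^{1/2})^{1/2}\Xi^{-1/2}.
\]
The map $y\mapsto\bar a+Ay$ is also the gradient of a convex function, and it also sends $\mathcal N(0,\Xi)$ to $\mathcal N(\bar a,\Sigma)$. By (F3), it equals $\nabla F^*$ almost everywhere. As $F^*$ is locally Lipschitz and $F^*(0)=0$, we get $F^*(y)=\langle\bar a,y\rangle+\frac12\langle y,Ay\rangle$. The bound $F\le\|\cdot\|^2$ gives $F^*(y)\ge\|y\|^2/4$. Hence $\bar a=0$ and $A$ is positive definite.

For each $y$ the supremum defining $F^*(y)$ is attained, necessarily at $b=Ay$. Therefore $F(Ay)=\frac12\langle y,Ay\rangle$, that is, $F(b)=\frac12\langle b,A^{-1}b\rangle$. This limit does not depend on the subsequence, so the whole sequence $F_n$ converges to it locally uniformly. Finally, for $H\to0$ take $n=\lfloor\|H\|^{-2}\rfloor$. Then
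\[
\cE(H)-\tfrac12\langle H,A^{-1}H\rangle=n^{-1}(F_n-F)(\sqrt nH)=o(\|H\|^2),
\]
which is \eqref{eq:Q}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:hessian}}
\begin{proof}
By Lemma~\ref{lem:ties}(b) and (F2), it suffices to show that for each fixed $H$, $\tau^{-2}\cE(\tau H)$ tends to the right side of \eqref{eq:Gamma} as $\tau\downarrow0$. Within a pattern $r\ne0$, write $\mu_l,h_l,g,\mathcal C_l$ for $(\mu^*_l)_r,(h_l)_r,g_r,\mathcal C^r_l$.

\emph{Coinciding centers.} If $t\notin\mathcal A_r$, every point of $\mathcal C_t$ has at least two nearest labels, and $\phi$ vanishes at only finitely many points. By Lemma~\ref{lem:ties}(a), $g=0$ almost everywhere on $\mathcal C_t$. This cell is convex and contains a neighborhood of $\mu_t$, so it is the closure of its interior. Consequently
\begin{equation}\label{eq:vanish}
g(y)=0\quad\text{at every continuity point $y$ of $g$ in $\mathcal C_t$, for }t\notin\mathcal A_r.
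\end{equation}

\emph{Decomposition.} For $l\in\mathcal A_r$ and $t\ne l$, put $\psi_t(y)=\|y-\mu_l-\tau h_l\|^2-\|y-\mu_t-\tau h_t\|^2$. On $\mathcal C_l$, the loss at $M^*+\tau H$ equals $\|y-\mu_l-\tau h_l\|^2-\max_{t\ne l}(\psi_t)_+$. Since $\E\Delta^*=0$,
\begin{equation}\label{eq:decomp}
\cE(\tau H)=\tau^2\sum_{l,j}\pi^*_{lj}h_{lj}^2-\sum_{r\ne0}\sum_{l\in\mathcal A_r}\int_{\mathcal C_l}\max_{t\ne l}(\psi_t)_+\,g\,dy.
\end{equation}
Let $\chi_t$ be the indicator that $\psi_{t'}\le0$ for all $t'\notin\{l,t\}$. Then
\begin{equation}\label{eq:sandwich}
\sum_{t\ne l}(\psi_t)_+\chi_t\le\max_{t\ne l}(\psi_t)_+\le\sum_{t\ne l}(\psi_t)_+.
\end{equation}

\emph{One face.} Fix $l\in\mathcal A_r$ and $t\ne l$. Let $\Pi_t$ be the bisector of $\mu_l$ and $\mu_t$, and put $d=d^r_{lt}$, $e=(\mu_l-\mu_t)/d$ and $b=b^r_{lt}$. Substitute $y=z+\tau ue$ with $z\in\Pi_t$ and $u>0$, so that $dy=\tau\,du\,\mathcal H(dz)$. Then
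\[
\tau^{-1}\psi_t(y)=2b(z)-2du+2\tau u\langle h_t-h_l,e\rangle+\tau(\|h_l\|^2-\|h_t\|^2).
\]
For small $\tau$ this is at most $C(1+\|z\|)-du$, with $C$ independent of $\tau,u,z$. Also $g(y)\le G_r(\|z'\|)$, where $z'$ is the projection of $z$ onto $e^\perp$. The function $(C(1+\|z\|)-du)_+G_r(\|z'\|)$ is integrable over $\Pi_t\times(0,\infty)$, by Assumption~\ref{as:dens} and polar coordinates in $e^\perp$. So dominated convergence applies.

If $t'\neq l$ and $\mu_{t'}\ne\mu_t$, then $\Pi_{t'}\ne\Pi_t$, so $\Pi_{t'}\cap\Pi_t$ is $\mathcal H$-null. Take $z$ outside these intersections and fix $u>0$. If $z\notin\mathcal F^r_{lt}$, then $y\notin\mathcal C_l$ for small $\tau$. If $z\in\mathcal F^r_{lt}$, then for small $\tau$ we have $y\in\mathcal C_l$, and $\psi_{t'}(y)<0$ for all such $t'$. Hence
\[
\tau^{-2}\int_{\mathcal C_l}(\psi_t)_+\,g\,dy\ \longrightarrow\ \int_{\mathcal F^r_{lt}}\int_0^\infty(2b(z)-2du)_+\,du\;g(z)\,\mathcal H(dz)=\frac1d\int_{\mathcal F^r_{lt}}b_+^2\,g\,d\mathcal H.
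\]
If $t\in\mathcal A_r$, the limit is unchanged when $\chi_t$ is inserted, because $\chi_t(y)=1$ for small $\tau$. If $t\notin\mathcal A_r$, the limit is zero by \eqref{eq:vanish}, with or without $\chi_t$. Now apply \eqref{eq:sandwich} in \eqref{eq:decomp}. Since $b^r_{tl}=-b^r_{lt}$, the ordered pairs $(l,t)$ and $(t,l)$ together contribute the integral of $b_+^2+(-b)_+^2=b^2$. This gives \eqref{eq:Gamma}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:truth}}

\subsubsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
By scaling, assume $\beta=w=1$. Put $\rho=(1+\eta)\theta(\kappa)$ and $\lambda=(1+\eta)\kappa$. By \eqref{eq:theta}, $\rho\ge\sqrt{1+\eta}\,\theta(\lambda)$. Hence $\rho-i\ge\sqrt{1+\eta}\,(\theta(\lambda)-i)$ for $i=0,1,2$, which gives
\begin{equation}\label{eq:three}
\rho^2\ge2(1+\eta)\lambda,\qquad(\rho-1)^2\ge\tfrac32(1+\eta)(\lambda+1),\qquad(\rho-2)^2\ge(1+\eta)(\lambda+2+1/\lambda).
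\end{equation}
For $c\in\R^m$ define
\[
\alpha_l(x)=\|x-\nu_l\|^2+\frac\lambda{w_l},\qquad B_l(c)=w_l\int\big(\alpha_l(x)-\|x-c\|^2\big)_+\,dP_l(x),\qquad\delta(c)=\min_l\|c-\nu_l\|.
\]
We claim that
\begin{equation}\label{eq:claim}
\lambda-\sum_lB_l(c)\ge\min\{\delta(c)^2,\eta/2\}\qquad\text{for every }c.
\end{equation}

\emph{Step 1: one cluster.} Let $d_l=\|c-\nu_l\|$. Then $w_l(\alpha_l(x)-\|x-c\|^2)=\lambda-w_ld_l^2+2w_ld_lu$, where $u=\langle x-\nu_l,c-\nu_l\rangle/d_l$ (and $u=0$ if $d_l=0$). Under $P_l$, $u$ has mean zero and lies in $[-1,1]$. So the mean of a convex function of $u$ is at most the average of its values at $\pm1$, and
\[
B_l(c)\le\tfrac12(\lambda-w_ld_l^2+2w_ld_l)_++\tfrac12(\lambda-w_ld_l^2-2w_ld_l)_+=\max\{0,U_l,V_l\},
\]
where
\[
U_l=\lambda-w_ld_l^2,\qquad V_l=\tfrac12\{\lambda+w_l-w_l(d_l-1)^2\}.
\]
If $B_l(c)>0$, then $V_l>0$. Thus $(d_l-1)^2<\lambda+1$, and $d_l<\rho$ by \eqref{eq:three}. Any three means span a length of at least $2\rho$ in the separated coordinate. So at most two of the $B_l(c)$ are positive.

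If none is positive, \eqref{eq:claim} holds because $\lambda\ge1$. If only $B_l(c)$ is positive, it follows from $\lambda-U_l\ge\delta(c)^2$ and $\lambda-V_l\ge(\lambda-\kappa)/2\ge\eta/2$.

\emph{Step 2: two clusters.} Suppose that $B_l(c)$ and $B_t(c)$ are positive, and write $a=w_l$, $b=w_t$. We have $d_l+d_t\ge\rho$. Since $a,b\in[1,\lambda]$,
\[
(a+b)\Big(\frac1a+\frac1b\Big)\le\lambda+2+\frac1\lambda,\qquad(\lambda+b)\Big(1+\frac2b\Big)\le3(\lambda+1).
\]
The second inequality holds because its left side is convex in $b$, with values $3\lambda+3$ and $2\lambda+4$ at the endpoints. Using $Ax^2+By^2\ge(x+y)^2/(1/A+1/B)$ and \eqref{eq:three}, we obtain
\begin{align*}
\lambda-U_l-U_t&\ge\frac{\rho^2}{2}-\lambda\ \ge\ \eta\lambda,\\
\lambda-U_l-V_t&\ge\frac{(\rho-1)^2}{1+2/b}-\frac{\lambda+b}2\ \ge\ \frac\eta2(\lambda+b),\\
\lambda-V_l-V_t&\ge\frac{(\rho-2)^2}{2(1/a+1/b)}-\frac{a+b}2\ \ge\ \frac\eta2(a+b).
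\end{align*}
The remaining combination is symmetric. All these bounds are at least $\eta$, which proves \eqref{eq:claim}.

\emph{Step 3: summation over the centers.} For all $x$ and $l$,
\[
\min_t\|x-c_t\|^2-\alpha_l(x)+\sum_t\big(\alpha_l(x)-\|x-c_t\|^2\big)_+\ge0.
\]
Let $s_l\ge0$ be the integral of the left side against $w_lP_l$. Since $\rho>2$, we have $\sum_lw_l\int\alpha_l\,dP_l=K(N)+k\lambda$. Therefore
\[
K(C)-K(N)=\sum_t\Big(\lambda-\sum_lB_l(c_t)\Big)+\sum_ls_l\ \ge\ \sum_t\min\{\delta(c_t)^2,\eta/2\}+\sum_ls_l.
\]
If some $\delta(c_t)^2\ge\eta/2$, we are done. Otherwise each $c_t$ is within distance $1$ of exactly one mean. If this matching is a bijection, the right side is at least $\sum_t\delta(c_t)^2\ge D(C,N)^2$. If it is not, some $\nu_l$ is unmatched. On the support of $P_l$ we then have $\min_t\|x-c_t\|^2\ge(\rho-2)^2\ge\lambda+2\ge\alpha_l(x)+1$, so $s_l\ge1\ge\eta/2$.
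\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:recovery}}
\begin{proof}
\emph{The population loss.} For all $x,r,M$,
\begin{equation}\label{eq:coord}
\phi(x,r,M)\ge\sum_{j=1}^pr_j\min_t(x_j-\mu_{tj})^2.
\end{equation}
The expectation of the $j$-th term is the function $K$ of Lemma~\ref{lem:cert} with $m=1$, $w_l=\pi_{lj}$, and $P_l$ the law of $X^j$ given $\{Z=l,R^j=1\}$. By that lemma, it is minimized exactly at the permutations of $(\nu_{1j},\dots,\nu_{kj})$. At $M=N$, the label $Z$ is almost surely the unique nearest label in every observed dimension, because $\rho_j>2\beta_j$. So \eqref{eq:coord} is almost surely an equality at $N$, and $N$ minimizes $L$.

Let $M$ be any minimizer. Then there are permutations $\sigma_j$ with $\mu_{\sigma_j(l),j}=\nu_{lj}$, and \eqref{eq:coord} is almost surely an equality at $M$. On the event $\{Z=l,R^j=R^{j'}=1\}$, equality requires a single label to be nearest in both dimensions. Hence $\sigma_j(l)=\sigma_{j'}(l)$ whenever this event has positive probability. By connectivity all $\sigma_j$ coincide, so $M$ is a column permutation of $N$.

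This argument applies to any law that satisfies Assumption~\ref{as:labels} for some $\gamma>0$ and has $\rho_j>\theta(\kappa_j)\beta_j$ for all $j$. We now check these conditions for the empirical law.

\emph{The empirical loss.} Put $\tau=\eta/4$, and let $n_{lj}$ be the number of $i\le n$ with $Z_i=l$ and $R_i^j=1$. By Chernoff's inequality, the event $|n_{lj}-n\pi_{lj}|\le\tau n\pi_{lj}$ fails with probability at most $2e^{-\tau^2\gamma n/3}$. On this event $n_{lj}\ge3\gamma n/4$. Conditionally on the indices counted by $n_{lj}$, Hoeffding's inequality shows that $|\hat\nu_{lj}-\nu_{lj}|\le\tau\beta_j$ fails with probability at most $2e^{-\tau^2n_{lj}/2}\le2e^{-\tau^2\gamma n/3}$.

Fix a spanning tree of each graph in Assumption~\ref{as:labels}. Except with probability $kpe^{-\gamma n}$, each edge $\{j,j'\}$ of the $l$-th tree has an observation with $Z_i=l$ and $R_i^j=R_i^{j'}=1$. All these events hold together with probability at least $1-5kpe^{-\eta^2\gamma n/48}$.

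On their intersection, the empirical law satisfies Assumption~\ref{as:labels} with $\gamma=1/n$ and radii $\hat\beta_j=(1+\tau)\beta_j$. Its imbalances satisfy $\hat\kappa_j\le\kappa_j(1+\tau)/(1-\tau)$, and its separations satisfy $\hat\rho_j\ge\rho_j-2\tau\beta_j$. By \eqref{eq:theta} and $\tau\le1/4$,
\[
\theta(\hat\kappa_j)\hat\beta_j\le\frac{1+\tau}{1-\tau}\,\theta(\kappa_j)\beta_j\le\big(1+\tfrac83\tau\big)\theta(\kappa_j)\beta_j<\big(1+\tfrac72\tau\big)\theta(\kappa_j)\beta_j\le\hat\rho_j.
\]
The first part of the proof now identifies $\Mn$ and the nearest labels. Almost sure convergence follows from the Borel--Cantelli lemma and the strong law for $\widehat N_n$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
(a) Lemma~\ref{lem:ties}(a), applied to complete data, gives $\mu^{**}_l=\E[X\mid Z=l]$. Under MCAR it follows that $N=M^{**}$, $\pi_{lj}=\pi_l\Pr(R^j=1)$ and $\kappa_j=\kappa$. Apply Theorem~\ref{thm:recovery} with $\beta_j=\beta^{**}$ and sufficiently small $\eta$ and $\gamma$.

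(b) Choose $\rho$ with $\max\{\rho_0,2\}<\rho<\theta(\kappa)$.

\emph{Step 1: a configuration on the line.} Let cluster $l$ consist of two atoms at $l\rho\pm1$, each of mass $w_l/2$. The centers $\rho,2\rho,\dots,k\rho$ have cost $\sum_lw_l$. We exhibit a partition into $k$ groups with a smaller within-group sum of squares. Splitting cluster $l$ into its atoms saves $w_l$. Merging two groups with masses $a,b$ whose means are $d$ apart costs $abd^2/(a+b)$. At least one of the following cases applies.
\begin{itemize}
\item If $\rho<\sqrt{2\kappa}$, take $k=3$ and weights $(\kappa,1,1)$. Split the first cluster and merge the other two. The cost changes by $\rho^2/2-\kappa<0$.
\item If $\rho<1+\sqrt{3(\kappa+1)/2}$, take $k=4$ and weights $(\kappa,1,1,1)$. Split the first and third clusters. Merge the left atom of the third with the second cluster, and its right atom with the fourth. The cost changes by $\frac23(\rho-1)^2-\kappa-1<0$.
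\item If $\rho<2+\sqrt\kappa+1/\sqrt\kappa$, take $k$ even and weights alternating between $1$ and $\kappa$. For $2\le l\le k-1$, group the right atom of cluster $l$ with the left atom of cluster $l+1$. The two remaining groups are cluster $1$ together with the left atom of cluster $2$, and the right atom of cluster $k$. As $k\to\infty$, the cost changes by
\[
\frac k2\Big\{\frac{\kappa}{1+\kappa}(\rho-2)^2-(1+\kappa)\Big\}+O(1),
\]
which is negative for large $k$.
\end{itemize}
Let $c_1,\dots,c_k$ be the means of the new groups.

\emph{Step 2: the law of $X$.} Let $Z$ take the value $l$ with probability $\pi_l\propto w_l$, let $\zeta$ be a fair sign, and let $U$ have a smooth symmetric density supported in the unit ball, all independent. Put
\[
\mu_l=(l\rho,lT,\dots,lT)^T,\qquad X=\mu_Z+\zeta e_1+\tau U.
\]
Choose $\tau\in(0,1)$ so small that $\rho/(1+\tau)>\rho_0$ and
\[
\delta_0:=\E\min_l(X^1-l\rho)^2-\E\min_l(X^1-c_l)^2>0.
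\]
This is possible by Step~1 and continuity. Put $A=2+2/\sqrt{\pi_{\min}}$ and choose $T>\max\{\rho,2A+4\}$.

Since $\|X-\mu_Z\|\le2$, we have $L^{**}(\mu_1,\dots,\mu_k)\le4$. Any $V$ with $L^{**}(V)\le4$ has a column within $A$ of each $\mu_l$, since otherwise cluster $l$ alone would cost more than $4$. As $T>2A+4$, these columns are distinct, and each is the closest column for all points of its cluster. After relabeling,
\[
L^{**}(V)=\E\|X-\mu_Z\|^2+\sum_l\pi_l\|v_l-\mu_l\|^2.
\]
So $M^{**}=(\mu_1,\dots,\mu_k)$ is unique up to permutation and $Z$ is the true label. The imbalance is $\kappa$, $\rho^{**}=\rho$, and we may take $\beta^{**}=1+\tau$.

\emph{Step 3: failure of recovery.} Obtain $M'$ from $M^{**}$ by replacing its first row by $(c_1,\dots,c_k)$. Patterns with $r_1=0$ give both matrices the same loss. On the pattern $e_1$, the matrix $M'$ gains $\delta_0$ on average. The other patterns have total probability at most $(p-1)q^2$, and the losses are bounded. Thus, for a constant $C$ independent of $q$,
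\[
L(M')-L(M^{**})\le-\delta_0q(1-q)^{p-1}+Cq^2,
\]
which is negative for small $q$. The data are bounded, so the $\Ln$ are equi-Lipschitz on compact sets, and almost surely $\Ln\to L$ locally uniformly. Hence $\Mn$ eventually avoids a fixed neighborhood of the permutations of $M^{**}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:noise}}
\begin{proof}
Write $\beta=\beta^{**}$ and $a=\beta\sqrt{\eta/2}$. Fix $M$ and write $D=D(M,M^{**})$. Let $D_r$ be the same distance computed on the dimensions observed in $r$. As in \citet{terada2025}, MCAR gives $L=\sum_r\Pr(R=r)L_r$, where $L_r(M)=\E\phi(X,r,M)$.

\emph{Patterns that meet $S$.} For such $r$, Lemma~\ref{lem:cert} applies to the laws of $X_r$ given $Z=l$, and
\[
L_r(M)-L_r(M^{**})\ge\pi_{\min}\min\{D_r,a\}^2.
\]
Let $i\in S$ attain the maximum in $\gamma_S$, and let $\sigma$ minimize $\max_l|\mu_{\sigma(l),i}-\mu^{**}_{li}|$. The true centers are more than $2a$ apart in dimension $i$, so at most one permutation makes this maximum smaller than $a$. In particular, it is at least $a$ for every permutation other than $\sigma$.

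Let $v$ be the longest of the vectors $\mu_{\sigma(l)}-\mu^{**}_l$, so that $\|v\|\ge D$. If $v\ne0$, then for every $r$ with $r_i=1$,
\[
\min\{D_r,a\}^2\ge\min\{\|r\circ v\|,a\}^2\ge\frac{\|r\circ v\|^2}{\|v\|^2}\min\{\|v\|,a\}^2.
\]
Moreover, $\E[R^i\|R\circ v\|^2]\ge\gamma_S\|v\|^2$. So the patterns that meet $S$ contribute at least $\pi_{\min}\gamma_S\min\{D,a\}^2$ to $L(M)-L(M^{**})$. This also holds if $v=0$.

\emph{Other patterns.} Almost surely $\phi(X,r,M^{**})\le\beta^2$. By the triangle inequality, $\phi(X,r,M)^{1/2}\ge\phi(X,r,M^{**})^{1/2}-D$. Hence $L_r(M)-L_r(M^{**})\ge-\min\{\beta^2,2\beta D\}$ for every $r$. The pattern $r=0$ contributes nothing. Altogether,
\begin{equation}\label{eq:bias}
L(M)-L(M^{**})\ge\pi_{\min}\gamma_S\min\{D,a\}^2-\varepsilon_S\min\{\beta^2,2\beta D\}.
\end{equation}

\emph{Upper bound.} Let $M$ minimize $L$. By hypothesis $\varepsilon_S\beta^2<\pi_{\min}\gamma_Sa^2$. So \eqref{eq:bias} forces first $D<a$, and then $D\le2\beta\varepsilon_S/(\pi_{\min}\gamma_S)$. In particular $\mathcal M^*$ is bounded, and Theorem~\ref{thm:cons} transfers the bound to $\limsup_nD(\Mn,M^{**})$. Under independent missingness, $\varepsilon_S\le(1-q)^s$ and $\gamma_S\ge q^2$.

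\emph{Lower bound.} Let $j\notin S$ attain $m_0$. For $h\ge0$, obtain $M_h$ from $M^{**}$ by adding $h$ to $\mu^{**}_{1j}$ and subtracting $h$ from $\mu^{**}_{2j}$. Patterns with $r_j=0$ are unaffected.

If $r_j=1$ and $r$ meets $S$, then $Z$ is the nearest label under $M^{**}$. Keeping that label and using $\E[X\mid Z]=\mu^{**}_Z$ gives $L_r(M_h)-L_r(M^{**})\le h^2$. If $r_j=1$ and $r$ misses $S$, all true centers coincide on $r$. Choosing label $1$ or $2$ according to the sign of $X^j-\mu^{**}_{1j}$ gives $L_r(M_h)-L_r(M^{**})\le h^2-2hm_0$. With $h=(1-q)^sm_0$,
\[
L(M_h)-L(M^{**})\le qh^2-2hq(1-q)^sm_0=-q(1-q)^{2s}m_0^2.
\]
For a minimizer $M$, \eqref{eq:bias} now yields $2\beta(1-q)^sD\ge q(1-q)^{2s}m_0^2$. This is the stated lower bound for every minimizer, the case $q=1$ being trivial. Theorem~\ref{thm:cons} transfers it to $\liminf_nD(\Mn,M^{**})$.
\end{proof}

\end{document}
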